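\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Gc{\mathcal{G}}
\def\Ec{\mathcal{E}}
\def\Nc{\mathcal{N}}
\def\Lc{\mathcal{L}}
\def\Lcb{\bar{\mathcal{L}}}
\def\uno{\mathbf{1}}
\def\Eb{\mathbf{E}}
\def\col{\textnormal{col}}
\def\diag{\textnormal{diag}}
\def\cov{\textnormal{cov}}
\newcommand{\nL}[1]{\|#1\|_{L_2}}

\begin{document}

\title{A short stability proof for distributed filtering with link failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Battilotti, Cacace and d'Angelo proved that their distributed Kalman filter, run with its steady-state gains, is asymptotically unbiased and mean square bounded when enough consensus steps are taken. Their setting is an observable and controllable linear system, a connected undirected network with symmetric link failures that are independent in time, and a consensus gain above the spectral radius of the Laplacian. We derive this theorem, at full strength, from a single contraction inequality. The proof uses no change of coordinates, no Kronecker square and no disconnection probability. It gives one explicit bound on the number of consensus steps for both conclusions. The same inequality shows that the asymptotic error covariance approaches the centralized one geometrically in the number of steps.
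\end{abstract}

{\bf Keywords}: Distributed filtering, consensus, link failures, mean square stability.

\section{Introduction}

In distributed filtering the nodes of a network estimate the state of a system that none of them may be able to observe alone. A common design alternates a local correction with several rounds of averaging among neighbors \cite{BCD21,CCSZ}. With suitable gains, exact averaging would reproduce the centralized filter. A finite number of rounds leaves a residual disagreement, which is fed back into the dynamics and can destabilize the estimates. When links fail, this residual is random.

Averaging over random graphs is by itself well understood in mean square \cite{BGPS,KM,PBA}. Its coupling with an estimator has been treated under various hypotheses. In \cite{WLMA}, weighted and mixed matrix norms are used to select the number of rounds, for a noise-free observer on graphs that are strongly connected at all times. The gossip filter of \cite{QWSK} allows noise and random exchanges, but the system is assumed observable from each sensor. The recent observer of \cite{DL} converges almost surely on random networks, without noise and for small discretization steps.

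This paper concerns the Distributed Kalman Filter (DKF) with link failures of Battilotti, Cacace and d'Angelo \cite{BCD}. Their main result, Theorem 3 in the numbering of the arXiv version, states that the filter with steady-state gains is asymptotically unbiased and mean square bounded when the consensus gain and the number of rounds are large enough. Their proof, the only one known to us, rests on seven lemmas (Lemmas 1, 3 and 6--10). It splits the error into consensus and disagreement coordinates and studies the reduced random matrices, distinguishing connected from disconnected realizations of the graph. It then passes to the limit in two spectral problems: a $2\times2$ block matrix for the mean, and the $4\times4$ block expectation of a Kronecker square for the second moment.

We prove the same theorem by measuring the error in a norm in which the filter with \emph{exact} averaging is a contraction. Random averaging is close to exact averaging in mean square, so the contraction survives by the triangle inequality, and it gives both conclusions. The whole argument is Lemma \ref{lem:avg} and the proof of Theorem \ref{th:main}. The only result taken from the literature is the stability of the centralized Kalman filter, which \cite{BCD} also uses.

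The ingredients are classical. The error equation and the comparison with the centralized filter come from \cite{BCD21,BCD}. Lemma \ref{lem:avg} is the second moment computation of \cite{BGPS}, and the norm is the usual converse Lyapunov function obtained by summing along trajectories. Our contribution is to combine them so that no analysis of the moment equations is needed. The same tools give short proofs of two companion results of \cite{BCD}, on the Push-Sum iteration and on the limiting covariance. The main proof depends on neither.

Sections \ref{sec:problem} and \ref{sec:dkf} describe the model and the filter. Section \ref{sec:analysis} contains the analysis, with the main theorem and its proof in Section \ref{ssec:errors}. The two companion results are proved in the appendix.

\paragraph*{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\nL{Z}=(\E\|Z\|^2)^{1/2}$ for a random vector $Z$. Symmetric matrices are ordered as quadratic forms. A matrix is Schur if its spectral radius $\rho$ is less than $1$. The symbols $\col_i$, $\diag_i$ and $\otimes$ stand for vertical stacking, block diagonal composition and the Kronecker product, and $\uno\in\Real^N$ is the all-ones vector. An estimate with error $X_t$ is called asymptotically unbiased when $\E[X_t]\to0$, and mean square bounded when $\sup_t\nL{X_t}<\infty$.

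\section{Problem statement and assumptions}\label{sec:problem}

A network of $N\geq2$ nodes observes the system
\begin{equation}
 x_{t+1}=Ax_t+f_t,\qquad y^{(i)}_t=C_ix_t+g^{(i)}_t,\quad i=1,\dots,N,
\end{equation}
with $x_t\in\Real^n$. The sequences $f_t$ and $g_t^{(i)}$ are mutually independent, centered and white, with covariances $Q$ and $R_i$. We put $C=\col_i(C_i)$ and $R=\diag_i(R_i)>0$. The initial state and the initial estimates have finite second moments.

The nodes are the vertices of an undirected graph $\Gc$ with edge set $\Ec$, and $\Nc^{(i)}$ is the set of neighbors of $i$. The Laplacian of $\Gc$ is $\Lcb$, and its second smallest eigenvalue is $\lambda_2$. Communication takes place in \emph{rounds}. These are indexed by $t$ in the computation of the gains and by $(t,h)$ in the averaging of the estimates. The variable $\beta^{(ij)}_{t,h}=\beta^{(ji)}_{t,h}\in\{0,1\}$ equals $1$ when the edge $\{i,j\}$ works in round $(t,h)$, and likewise for $\beta_t^{(ij)}$.

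\begin{Assumption}\label{ass:graph}
$\Gc$ is connected, so that $\lambda_2>0$.
\end{Assumption}
\begin{Assumption}\label{ass:sys}
$(C,A)$ is observable and $(A,Q^{1/2})$ is controllable.
\end{Assumption}
\begin{Assumption}\label{ass:loss}
In every round, each edge works with probability $p_\beta>0$. The failure patterns of the rounds are mutually independent, and are jointly independent of the noises and initial conditions.
\end{Assumption}

These assumptions cover the setting of \cite{BCD}. There the edges are also independent within a round, and the probability $p_d$ that the working edges leave the network disconnected is less than $1$, which forces $p_\beta>0$. Independence from the initial conditions enters \cite{BCD} through the hypotheses of its Lemma 10.

\section{Distributed Kalman Filter with link failures}\label{sec:dkf}

We recall the standard steady-state theorem \cite[Ch.~4]{AM}. Under Assumption \ref{ass:sys} the error covariance of the centralized Kalman filter converges to a matrix $P_\infty>0$. With $K_\infty=P_\infty C^\top R^{-1}$, the matrix $A_C=(I-K_\infty C)A$ is Schur, and
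\begin{equation}\label{eq:ric}
 P_\infty=A_CP_\infty A_C^\top+(I-K_\infty C)Q(I-K_\infty C)^\top+K_\infty RK_\infty^\top .
\end{equation}

The DKF depends on a consensus gain $\delta$ and a number of consensus steps $\gamma$. As in \cite[Section 4.2]{BCD}, the local gains have their steady-state values $K^{(i)}=NP_\infty C_i^\top R_i^{-1}$. At time $t$, node $i$ computes
\begin{align}
 z^{(i)}_0&=A\hat x^{(i)}_t+K^{(i)}\big(y^{(i)}_{t+1}-C_iA\hat x^{(i)}_t\big),\label{eq:corr}\\
 z^{(i)}_{h+1}&=z^{(i)}_h+\frac1\delta\sum_{j\in\Nc^{(i)}}\beta^{(ij)}_{t,h}\big(z^{(j)}_h-z^{(i)}_h\big),\qquad h=0,\dots,\gamma-1,\label{eq:cons}
\end{align}
and takes $\hat x^{(i)}_{t+1}=z^{(i)}_\gamma$ as its new estimate. A node without a sensor omits the correction term in \eqref{eq:corr}.

\section{Analysis of the DKF with link failures}\label{sec:analysis}

Let $\Lc_t$ and $\Lc_{t,h}$ be the Laplacians of the graphs of working edges. Any such matrix $\Lc$ is symmetric, with $x^\top\Lc x=\sum_{\{i,j\}\in\Ec}\beta^{(ij)}(x_i-x_j)^2$. Therefore
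\begin{equation}\label{eq:lap}
 0\leq\Lc\leq\Lcb,\qquad \Lc\uno=0,\qquad \E[\Lc]=p_\beta\Lcb .
\end{equation}

\subsection{Convergence analysis of the local gains}

To form $K^{(i)}$, a node needs $N$ and $G=\sum_jC_j^\top R_j^{-1}C_j$. With $\bar\nu_i=|\Nc^{(i)}|+1$, these are obtained in \cite{BCD} from the Push-Sum iteration
\begin{equation}\label{eq:ps}
 s^{(i)}_{t+1}=\frac{s^{(i)}_t}{\bar\nu_i}+\sum_{j\in\Nc^{(i)}}\Big(\beta_t^{(ij)}\frac{s^{(j)}_t}{\bar\nu_j}+\big(1-\beta_t^{(ij)}\big)\frac{s^{(i)}_t}{\bar\nu_i}\Big),\qquad t\geq0,
\end{equation}
which we consider without a stopping rule.

\begin{Theorem}\label{th:ps}
Under Assumptions \ref{ass:graph} and \ref{ass:loss}, for any deterministic initial values, $s^{(i)}_t\to\bar\nu_i\sum_js^{(j)}_0\big/\sum_j\bar\nu_j$ in mean square and almost surely.
\end{Theorem}

This contains Theorem 2 of \cite{BCD}, which asserts convergence in probability. The proof is in Appendix \ref{app:ps}. To recover $N$ and $G$, one runs \eqref{eq:ps} from the values $1$ and $C_i^\top R_i^{-1}C_i$, and divides by a third run whose initial values sum to $1$.

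\subsection{Asymptotic analysis of the estimation errors}\label{ssec:errors}

Let $e^{(i)}_t=x_t-\hat x^{(i)}_t$. By \eqref{eq:corr}, $x_{t+1}-z^{(i)}_0=A_ie^{(i)}_t+\xi^{(i)}_t$, where
\[
 A_i=(I-K^{(i)}C_i)A,\qquad \xi^{(i)}_t=(I-K^{(i)}C_i)f_t-K^{(i)}g^{(i)}_{t+1}.
\]
The vectors $x_{t+1}-z^{(i)}_h$ also satisfy \eqref{eq:cons}. Hence, with $\Eb_t=\col_i(e^{(i)}_t)$, $\xi_t=\col_i(\xi^{(i)}_t)$ and $D=\diag_i(A_i)$,
\begin{equation}\label{eq:err}
 \Eb_{t+1}=M_t(D\Eb_t+\xi_t),
\end{equation}
where $M_t=W_{t,\gamma-1}\cdots W_{t,0}$ and $W_{t,h}=(I_N-\Lc_{t,h}/\delta)\otimes I_n$. The choice of the gains gives
\begin{equation}\label{eq:mean}
 \frac1N\sum_{i=1}^NA_i=(I-P_\infty C^\top R^{-1}C)A=A_C .
\end{equation}
Exact averaging would replace $M_t$ by $J=\frac1N\uno\uno^\top\otimes I_n$, the orthogonal projector onto the vectors $\uno\otimes v$. For $\delta>\rho(\Lcb)$ we define three constants, none of which depends on $\gamma$:
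\begin{equation}
 \theta=\Big(1-\frac{p_\beta\lambda_2}{\delta}\Big)^{1/2},\qquad a=\|D\|=\max_i\|A_i\|,\qquad \kappa=1+a\sum_{k\geq0}\|A_C^k\|.
\end{equation}
Here $0<\theta<1$, and $\kappa$ is finite because $A_C$ is Schur.

\begin{Lemma}\label{lem:avg}
Let Assumptions \ref{ass:graph} and \ref{ass:loss} hold and $\delta>\rho(\Lcb)$. Then $\|M_t\|\leq1$, and every square integrable $Z$ independent of $(W_{t,0},\dots,W_{t,\gamma-1})$ satisfies
\[
 \nL{(M_t-J)Z}\leq\theta^\gamma\nL{Z}.
\]
\end{Lemma}

\noindent\textit{Proof}. Write $W_h=W_{t,h}$. By \eqref{eq:lap}, $W_hJ=JW_h=J$ and $0\leq W_h\leq I$. In particular $\|M_t\|\leq1$ and $W_h^2\leq W_h$. Set $Z_0=(I-J)Z$ and $Z_{h+1}=W_hZ_h$, so that $JZ_h=0$ and $Z_\gamma=(M_t-J)Z$. On $\ker J$ the largest eigenvalue of $\E[W_h]=(I_N-p_\beta\Lcb/\delta)\otimes I_n$ is $\theta^2$. As $Z_h$ is independent of $W_h$,
\[
 \E\|Z_{h+1}\|^2=\E\big[Z_h^\top W_h^2Z_h\big]\leq\E\big[Z_h^\top\E[W_h]Z_h\big]\leq\theta^2\,\E\|Z_h\|^2 .
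\]
Iterate, and use $\|Z_0\|\leq\|Z\|$. \hfill$\Box$

\medskip
The next statement is Theorem 3 of \cite{BCD}, with an explicit threshold.

\begin{Theorem}\label{th:main}
Let Assumptions \ref{ass:graph}--\ref{ass:loss} hold and $\delta>\rho(\Lcb)$. The filter \eqref{eq:corr}--\eqref{eq:cons} is asymptotically unbiased and mean square bounded whenever
\begin{equation}\label{eq:cond}
 \kappa a\theta^\gamma<1,
\end{equation}
and hence for every $\gamma$ larger than some $\gamma_0$.
\end{Theorem}

\noindent\textit{Proof}. Let $F=JD$. Every vector in the range of $F$ has the form $\uno\otimes v$, and $F(\uno\otimes v)=\uno\otimes A_Cv$ by \eqref{eq:mean}. Thus $\|F^{k+1}\|\leq a\|A_C^k\|$, and
\[
 V(Z)=\sum_{k\geq0}\nL{F^kZ}
\]
is a norm on square integrable random vectors, with
\[
 \nL{Z}\leq V(Z)\leq\kappa\nL{Z},\qquad V(FZ)=V(Z)-\nL{Z}.
\]
Let $Z$ be as in Lemma \ref{lem:avg}. Writing $M_tD=F+(M_t-J)D$ and applying the lemma to $DZ$, we get
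\begin{equation}\label{eq:key}
 V(M_tDZ)\leq V(Z)-\nL{Z}+\kappa a\theta^\gamma\nL{Z}\leq rV(Z),
\end{equation}
where $r=1-(1-\kappa a\theta^\gamma)/\kappa$ lies in $[0,1)$ by \eqref{eq:cond}.

\emph{Boundedness.} The error $\Eb_t$ is a function of $\Eb_0$, the noises and the failures before time $t$, so we may take $Z=\Eb_t$. The number $\sigma=\nL{\xi_t}$ does not depend on $t$, and $\|M_t\|\leq1$. Hence \eqref{eq:err} gives $V(\Eb_{t+1})\leq rV(\Eb_t)+\kappa\sigma$, and
\[
 \nL{\Eb_t}\leq r^tV(\Eb_0)+\frac{\kappa\sigma}{1-r}.
\]

\emph{Unbiasedness.} Let $m_t=\E[\Eb_t]$. Since $M_t$ is independent of $(\Eb_t,\xi_t)$ and $\E[\xi_t]=0$, we have $m_{t+1}=\E[M_tDm_t]$. Jensen's inequality in each term of $V$, followed by \eqref{eq:key} with $Z=m_t$, gives $V(m_{t+1})\leq V(M_tDm_t)\leq rV(m_t)$. Thus $m_t\to0$. \hfill$\Box$

\medskip
Inequality \eqref{eq:key} also controls the distance from the centralized filter. This yields Theorem 4 of \cite{BCD}, with a rate that is uniform in time. The proof is in Appendix \ref{app:cov}.

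\begin{Theorem}\label{th:cov}
Let Assumptions \ref{ass:graph}--\ref{ass:loss} hold and $\delta>\rho(\Lcb)$. There are a constant $c_0$ and matrices $\bar P_t\to P_\infty$, none depending on $\gamma$, such that
\[
 \|\cov(e^{(i)}_t)-\bar P_t\|\leq c_0\theta^\gamma
\]
for all $i$, all $t\geq1$ and all $\gamma$ with $\kappa a\theta^\gamma\leq1/2$. In particular $\cov(e_t^{(i)})\to P_\infty$ as $t$ and $\gamma$ jointly tend to infinity.
\end{Theorem}

\subsection{Bounds for the number of consensus steps}

Condition \eqref{eq:cond} is already explicit. The following form avoids $\lambda_2$ and can be compared with \cite{BCD}. Let $\theta_{p_\beta}=1-\eta$, where $\eta=p_\beta(1-\cos(\pi/N))/\delta$.

\begin{Corollary}
Let Assumptions \ref{ass:graph}--\ref{ass:loss} hold and $\delta>\rho(\Lcb)$. Suppose that, for some invertible $S$, $\|SA_CS^{-1}\|\leq\sqrt\lambda<1$ and $\|SA_iS^{-1}\|\leq c$ for all $i$. Then the filter is asymptotically unbiased and mean square bounded whenever
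\begin{equation}\label{eq:cond2}
 \theta_{p_\beta}^\gamma\,c\,\Big(1+\frac{c}{1-\sqrt\lambda}\Big)<1 .
\end{equation}
\end{Corollary}

\noindent\textit{Proof}. The matrix $I_N\otimes S$ commutes with $M_t$. So $(I_N\otimes S)\Eb_t$ satisfies \eqref{eq:err}--\eqref{eq:mean} with $SA_iS^{-1}$, $SA_CS^{-1}$ and $S\xi_t^{(i)}$ in place of $A_i$, $A_C$ and $\xi_t^{(i)}$. The proof of Theorem \ref{th:main} applies, with $a\leq c$ and $\kappa\leq1+c/(1-\sqrt\lambda)$. Finally, every connected graph on $N$ vertices has $\lambda_2\geq2(1-\cos(\pi/N))$ \cite{Fiedler}. Hence $0<\theta^2\leq1-2\eta\leq(1-\eta)^2$, which gives $\theta\leq\theta_{p_\beta}$. \hfill$\Box$

\begin{Remark}
Theorem 5 of \cite{BCD} derives unbiasedness from $\rho(A_R)<1$, where
\[
 A_R=\begin{pmatrix}\sqrt\lambda&\theta_{p_\beta}^\gamma c\\ c&\theta_{p_\beta}^\gamma c\end{pmatrix}.
\]
There $\lambda$ corresponds to $S=P_\infty^{-1/2}$, and a constant $c_B$ plays the role of $c$. The eigenvalues of $A_R$ are real and the smaller is at most $\sqrt\lambda$. So $\rho(A_R)<1$ is equivalent to $\det(I-A_R)>0$, which is exactly \eqref{eq:cond2}. For $\lambda$ and $c$ as in the corollary, the test for the mean therefore already ensures mean square boundedness. The further $4\times4$ test of \cite[Theorem 6]{BCD}, which requires $p_d$, is then unnecessary.
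\end{Remark}

\section{Conclusions}

For symmetric failures that are independent in time, the stability of the steady-state DKF reduces to the inequality \eqref{eq:key}. Once $\delta>\rho(\Lcb)$, the graph and the failures enter it only through $p_\beta\lambda_2/\delta$, so links may be correlated within a round. The resulting bound on $\gamma$ is sufficient, and we do not claim that it is sharp. As in \cite{BCD}, the error analysis does not cover the transient during which the gains are being computed.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:ps}}\label{app:ps}

Let $B=\diag_i(\bar\nu_i)$ and $s_t=\col_i(s^{(i)}_t)$. Then \eqref{eq:ps} reads $s_{t+1}=(I-\Lc_tB^{-1})s_t$. This map preserves $\uno^\top s_t$ and fixes the claimed limit $s_\infty=B\uno\,(\uno^\top s_0)/(\uno^\top B\uno)$. Hence $u_t=B^{-1/2}(s_t-s_\infty)$ is orthogonal to $B^{1/2}\uno$ and satisfies
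\[
 u_{t+1}=(I-X_t)u_t,\qquad X_t=B^{-1/2}\Lc_tB^{-1/2}.
\]
Since $\bar\nu_i\leq N$, we have $x^\top\Lc_tx\leq2\sum_i(\bar\nu_i-1)x_i^2\leq(2-\frac2N)\,x^\top Bx$. Therefore $0\leq X_t\leq(2-\frac2N)I$ and $(I-X_t)^2\leq I-\frac2NX_t$. The kernel of $\E[X_t]=p_\beta B^{-1/2}\Lcb B^{-1/2}$ is spanned by $B^{1/2}\uno$. If $\mu$ is its least positive eigenvalue, the independence of $u_t$ and $X_t$ gives
\[
 \E\|u_{t+1}\|^2\leq(1-2\mu/N)\,\E\|u_t\|^2 .
\]
Thus $\E\sum_t\|u_t\|^2<\infty$, and $u_t\to0$ in mean square and almost surely. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:cov}}\label{app:cov}

Let $Y_0=\Eb_0$ and $Y_{t+1}=J(DY_t+\xi_t)$. This process does not depend on $\gamma$. For $t\geq1$ it has the form $Y_t=\uno\otimes\bar e_t$, and by \eqref{eq:mean}
\[
 \bar e_{t+1}=A_C\bar e_t+(I-K_\infty C)f_t-K_\infty\col_i(g^{(i)}_{t+1}).
\]
By \eqref{eq:ric}, the white noise driving this recursion has covariance $P_\infty-A_CP_\infty A_C^\top$. So $\bar e_{t+1}$ is the sum of $A_C^t\bar e_1$, which tends to zero in $L_2$, and a vector with covariance $P_\infty-A_C^tP_\infty(A_C^t)^\top$. It follows that $\bar P_t=\cov(\bar e_t)$ tends to $P_\infty$ and that $b=\sup_t\nL{DY_t+\xi_t}$ is finite.

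The difference $\Delta_t=\Eb_t-Y_t$ satisfies $\Delta_0=0$ and
\[
 \Delta_{t+1}=M_tD\Delta_t+(M_t-J)(DY_t+\xi_t).
\]
Both $\Delta_t$ and $DY_t+\xi_t$ are independent of the failures at time $t$. Hence \eqref{eq:key} and Lemma \ref{lem:avg} give $V(\Delta_{t+1})\leq rV(\Delta_t)+\kappa b\theta^\gamma$. When $\kappa a\theta^\gamma\leq1/2$ we have $1-r\geq1/(2\kappa)$, so for all $t\geq1$
\[
 \nL{e^{(i)}_t-\bar e_t}\leq V(\Delta_t)\leq2\kappa^2b\,\theta^\gamma,\qquad \nL{\bar e_t}\leq b .
\]
By the Cauchy--Schwarz inequality, any square integrable $U$ and $U'$ satisfy
\[
 \|\cov(U)-\cov(U')\|\leq\nL{U-U'}\big(\nL{U-U'}+2\nL{U'}\big).
\]
The claim follows with $c_0=4\kappa^2(\kappa^2+1)b^2$. \hfill$\Box$

\end{document}
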